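\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\eps}{\epsilon_{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\rest}{\OO(\eps^2)}
\newcommand{\rel}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{\Large\bf On the evaluation of Chebyshev polynomials of the first kind
with a backward error independent of the degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an algorithm which evaluates the Chebyshev polynomial $T_N(x)$, $N\ge2$,
by at most $36\log_2N$ additions, subtractions and multiplications, without
branching on $x$. In the standard model of binary floating point arithmetic, with
machine precision $\eps\le2^{-20}$ and no underflow or overflow, the value
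computed at $x\in[-1,1]$ equals $(1+\delta)T_N((1+\Delta)x)$, where
$|\delta|\le13\eps$ and $|\Delta|\le225(1-x^2)\eps$. There is no remainder term
and no condition relating $N$ to $\eps$. We also show that in this model the best
first order stability constants of the three-term recurrence and of repeated
composition with $T_2$ are $3N^2/\pi^2+\OO(N)$ and, for $N$ a power of two,
$N^2/2-1$, respectively.
\end{abstract}

\section{Introduction}
The Chebyshev polynomials of the first kind are defined by $T_0(x)=1$,
$T_1(x)=x$ and
\begin{equation}\label{rec}
T_n(x)=2xT_{n-1}(x)-T_{n-2}(x),\quad n=2,3,\ldots.
\end{equation}
We study the computation of $T_N(x)$ for $N\ge2$ and $x\in[-1,1]$ in the
standard model
\begin{equation}\label{model}
fl(a\circ b)=(a\circ b)(1+\eta),\quad |\eta|\le\eps,\quad \circ\in\{+,-,\times\}.
\end{equation}
As part of the model we assume that $x$ and the constants $1,2,3$ are machine
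numbers, that scaling by a power of two is exact, and that neither underflow nor
overflow occurs. Smoktunowicz, Smoktunowicz and Pawelec \cite{ssp} use the
following notion, also known as mixed forward-backward stability.

\begin{definition}\label{def1}
An algorithm for $T_N(x)$ is backward stable with the constant $L$ if its
computed result has the form
\[
\tilde T_N(x)=(1+\delta)\,T_N((1+\Delta)x)+\rest,\quad
|\delta|,|\Delta|\le L\eps .
\]
\end{definition}

Equivalently, $|\tilde T_N(x)-T_N(x)|\le L\eps C_N(x)+\rest$, where
\[
C_N(x)=|T_N(x)|+|xT_N'(x)|.
\]
The main result of \cite{ssp} is that Algorithms I and II below are backward
stable in $[-1,1]$ with $L$ of order $N^2$. It comes from the first order error
bounds $\frac32N(N-1)\eps$ and $N^2\eps$.

Hrycak and Schmutzhard \cite{hs18} later showed that near $\pm1$ the values
computed from (\ref{rec}) lie on the tangent to $T_N$, and deduced upper and lower
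bounds for the forward error. To our knowledge, the best forward bounds for
arithmetic algorithms in the model (\ref{model}) are of order $N\eps$; see
\cite{oliver} for Reinsch's modification of the recurrence, and \cite{hs19}. Such
a bound gives only $L$ of order $N$, because $C_N=1$ at the interior extrema of
$T_N$. Compensated algorithms \cite{jiang} are more accurate for moderate $N$, but
they simulate a doubled precision by error-free transformations, which are not
available in (\ref{model}), and their bounds have a second order term growing with
$N$. Trigonometric formulas transfer the problem to the routines for the
elementary functions.

We prove that $L=225$ can be attained for all $N$, provided $\eps\le2^{-20}$, by
$\OO(\log N)$ operations of the kind used in (\ref{rec}). Both the stability
constant and the cost are optimal up to absolute factors among programs of this
kind. Moreover, the term $\rest$ is absent, and the bound for $\Delta$ has the
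extra factor $1-x^2$. Thus the relative changes in $x$, $1-x$ and $1+x$ are all
of order $\eps$.

We keep the numbering of \cite{ssp}, where four algorithms are listed, and call
the new one Algorithm V.

\begin{itemize}
\item {\bf Algorithm I (Three-term recursion)}\\
Apply (\ref{rec}) for $n=2,\ldots,N$.

\item {\bf Algorithm II (Fast)}\\
For $N=2^\nu$ put $R_0=x$ and $R_n=2R_{n-1}^2-1$, $n=1,\ldots,\nu$.
Return $R_\nu$.

\item {\bf Algorithm V (Doubling with two normalizations)}\\
Write $\lfloor N/2\rfloor=\sum_{j=0}^Jm_j2^j$ with $m_j\in\{0,1\}$ and $m_J=1$.

{\it Step 1.} $P=x^2$; \ $Q=(1-x)(1+x)$; \ $D=4PQ$;\\
$c_0=P-Q$; \ $f_0=1$; \ $d_0=0$.

{\it Step 2.} For $j=0,\ldots,J-1$:
\begin{align*}
&k=\bigl(3-(d_j+f_j^2)\bigr)/2;\quad g=kf_j;\quad G=g^2;\\
&p=4^jDG;\quad q=c_j^2;\quad r=2-(p+q);\\
&c_{j+1}=r(q-p);\quad f_{j+1}=rc_jg;\quad d_{j+1}=k^2d_j+rpG.
\end{align*}

{\it Step 3.} $A=1$; \ $B=0$. For $j=0,\ldots,J$, if $m_j=1$:
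\begin{align*}
&b=2^jf_j;\quad X=Ac_j-DBb;\quad Y=Ab+Bc_j;\\
&h=\bigl(3-(X^2+DY^2)\bigr)/2;\quad A=hX;\quad B=hY.
\end{align*}

{\it Step 4.} Return $A$ if $N$ is even, and $x(A-2QB)$ if $N$ is odd.
\end{itemize}

Let $x=\cos\theta$. In exact arithmetic $k=r=h=1$,
\[
c_j+i\,2^jf_j\sin2\theta=e^{i2^{j+1}\theta},\qquad d_j+f_j^2=1,
\]
and Algorithm V is binary powering of $e^{i\theta}$. The factors $r$ and $h$ are
Newton corrections which keep the computed powers near the unit circle. This
device is familiar; Mendenhall \cite{mend}, for example, separates the errors of
modulus and angle in repeated squaring and corrects the modulus. It is also
classical to carry the deviation of a quantity from $1$, as in the doubling
formula for $e^t-1$ (see \cite[Chapter 4]{bz}). The new ingredient is the factor
$k$. While the angles are small it restores $f_j$ from the deviation $d_j$, so
that errors do not accumulate. Later it acts only like a few more rounding errors,
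so no test is needed to switch it off.

Section 2 collects the tools. In Section 3 we find the best constants $L$ for
Algorithms I and II; they show that the order $N^2$ in \cite{ssp} cannot be
lowered in the model (\ref{model}) without changing the algorithm. Section 4
contains the main theorem, on Algorithm V. In Section 5 we compare the bounds and
discuss optimality.

\section{Preliminaries}
Let $U_{n-1}=T_n'/n$. For $x=\cos\theta$ we have $T_n(x)=\cos n\theta$,
$U_{n-1}(x)\sin\theta=\sin n\theta$ and $|T_n'(x)|\le|T_n'(\pm1)|=n^2$.
Also $T_{mn}=T_m\circ T_n$. In Section 3 we use Theorems 1 and 2 of \cite{ssp},
which state that for $x\in[-1,1]$
\begin{equation}\label{CN}
\begin{aligned}
C_N(x)&\ge1 &&\text{if $N$ is even or }|x|\ge(N^2+1)^{-1/2},\\
C_N(x)&\ge N|x| &&\text{if }|x|\le(N^2+1)^{-1/2}.
\end{aligned}
\end{equation}

Assume that $\eps\le2^{-20}$ and put $u=-\ln(1-\eps)$. Then $u<10^{-6}$ and
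$u\le1.00001\,\eps$. For real $a\ge0$ the symbol $\rel a$ denotes a number $e^t$
with $|t|\le au$, possibly a different one at each occurrence. This is Stewart's
error counter in Olver's logarithmic form (see \cite[Section 3.4]{higham}). Each
rounding contributes a factor $\rel1$. The rules $\rel a\rel b=\rel{a+b}$,
$\rel a^\lambda=\rel{|\lambda|a}$ and
\[
y_1\rel a+y_2\rel b=(y_1+y_2)\rel{\max(a,b)}\quad\text{for }y_1,y_2\ge0
\]
hold without remainder terms.

\begin{lemma}\label{calc}
{\bf (i)} If $0\le w\le1$ and $0\le a,b\le500$, then
\[
w\rel a+(1-w)\rel b=\rel{1.01\,(wa+(1-w)b)}.
\]
{\bf (ii)} If $y=\rel{100}$, then $2-y=y^{-1}\rel{0.1}$ and
$(3-y)/2=y^{-1/2}\rel{0.1}$.
\end{lemma}

\begin{proof}
By concavity, the logarithm of the left side in (i) is at least $-(wa+(1-w)b)u$.
The upper bound follows from $\ln y\le y-1$ and from $e^t-1\le1.01t$ for
$0\le t\le500u$.

In (ii) write $y=1+t$, where $|t|\le101u$, so that $t^2\le0.011u$. Both
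$y(2-y)=1-t^2$ and $y(3-y)^2/4=1-\frac34t^2+\frac14t^3$ lie in $[1-t^2,1]$.
Hence both equal $\rel{0.1}$.
\end{proof}

\begin{lemma}\label{scale}
Let $z=\kappa|z|e^{i\alpha}\ne0$, where $\kappa\in\{\pm1,\pm i\}$ and
$\alpha\ge0$. Let $z'=\rel a\re z+i\rel b\im z$. Then
$z'=\kappa|z'|e^{i\alpha'}$, where
\[
|z'|=|z|\rel{\max(a,b)},\qquad \alpha'=\alpha\rel{a+b},\qquad
|\alpha'-\alpha|\le\tfrac12(a+b)u .
\]
\end{lemma}

\begin{proof}
The claim about the modulus is clear. The number $z'$ is a positive multiple of
$z(t)=\re z+ie^t\im z$ for some $|t|\le(a+b)u$. Write
$z(t)=\kappa|z(t)|e^{i\alpha(t)}$ with $\alpha(t)$ continuous and
$\alpha(0)=\alpha$. Then
\[
\frac{d\alpha}{dt}=\frac{\re z(t)\,\im z(t)}{|z(t)|^2}=\pm\frac12\sin2\alpha(t).
\]
If $\alpha=0$, then $\alpha(t)\equiv0$. Otherwise $\alpha(t)$ stays positive,
$|d\alpha/dt|\le\frac12$ and $|d\ln\alpha/dt|\le1$. Integration gives the result.
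\end{proof}

\section{Best constants for Algorithms I and II}
Regard the numbers $\eta$ in (\ref{model}), one for each rounded operation, as
independent variables. Let $E_N(x)$ be the sum of the absolute values of the
partial derivatives of $\tilde T_N(x)$ with respect to them, taken at zero. The
largest error allowed by the model is $\eps E_N(x)+\rest$. Therefore the best
constant in Definition \ref{def1} is
\[
L^*=\inf\{L:\ E_N(x)\le L\,C_N(x)\text{ for all }x\in[-1,1]\}.
\]

\begin{theorem}\label{thI}
In the model (\ref{model}), Algorithm I has $L^*=3N^2/\pi^2+\OO(N)$.
\end{theorem}

\begin{proof}
All implied constants in this proof are absolute. An error made in $T_{n+1}$
reaches $T_N$ multiplied by $U_{N-n-1}(x)$. Hence, as in \cite{ssp},
\begin{equation}\label{EI}
E_N(x)=\sum_{n=1}^{N-1}\bigl(2|xT_n(x)|+|T_{n+1}(x)|\bigr)\,|U_{N-n-1}(x)|.
\end{equation}
By symmetry and continuity we may take $0\le x<1$.

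If $x\le\frac12$, then all $|U_n(x)|\le2/\sqrt3$, so $E_N(x)=\OO(N)$. If in
addition $N$ is odd, then one of $T_{n+1}$, $U_{N-n-1}$ has odd degree and is
$\OO(Nx)$, so $E_N(x)=\OO(N^2x)$. By (\ref{CN}), $E_N(x)=\OO(N)\,C_N(x)$ in
$[0,\frac12]$.

Now let $x=\cos\theta$, $0<\theta<\pi/3$, and $s=N\theta$. The bracket in
(\ref{EI}) is $3|\cos n\theta|+\OO(\theta)$, and
$1/\sin\theta=1/\theta+\OO(1)$. The function
$t\mapsto\theta^{-1}|\cos t\theta\,\sin(N-t)\theta|$ has Lipschitz constant at
most $2$ and is bounded by $N$ in $[0,N]$. Replacing the sum by an integral, we get
\begin{equation}\label{EH}
E_N(x)=3N^2H(s)+\OO(N),\qquad
H(s)=\frac1{s^2}\int_0^s|\cos t\,\sin(s-t)|\,dt .
\end{equation}
Here $H(n\pi)=1/(n\pi^2)$ for $n=1,2,\ldots$. At $s=\pi$ we have $C_N(x)=1$,
which gives the lower bound for $L^*$.

The integral in (\ref{EH}) is at most $s^2/2$, and its derivative is at most $s$
in absolute value. Thus $H(s)\le\frac12$ and $|H'(s)|\le2/s$. It follows that
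\[
H(s)\le\pi^{-2}+\OO(|\sin s|/s).
\]
Indeed, for $s\le\pi/2$ we have $\sin s/s\ge2/\pi$. For $s>\pi/2$ we compare
$H(s)$ with its value at the nearest multiple $n\pi$, using
$|s-n\pi|\le\frac\pi2|\sin s|$. Finally, $C_N(x)\ge1$ and
\[
C_N(x)\ge N\cot\theta\,|\sin s|\ge N^2|\sin s|/(2s).
\]
Hence (\ref{EH}) yields $E_N(x)\le(3N^2/\pi^2+\OO(N))\,C_N(x)$.
\end{proof}

\begin{theorem}\label{thII}
Let $N=2^\nu\ge2$. In the model (\ref{model}), Algorithm II has $L^*=N^2/2-1$.
\end{theorem}

\begin{proof}
With the exact values $R_n=T_{2^n}(x)$ we have
\[
E_N(x)=\sum_{n=1}^{\nu}\bigl(2R_{n-1}^2+|R_n|\bigr)\,|T_{N/2^n}'(R_n)|.
\]
The terms with $n\ge2$ add up to at most $3\sum_{n=2}^\nu N^2/4^n=N^2/4-1$.
If $x^2\le\frac12$, then $2x^2+|R_1|=1$ and the first term is at most $N^2/4$.
If $x^2>\frac12$, the first term is
\[
(4x^2-1)|T_{N/2}'(R_1)|\le|xT_N'(x)|\le C_N(x).
\]
Since $C_N(x)\ge1$ and $N^2/4\ge1$, in both cases $E_N(x)\le(N^2/2-1)C_N(x)$.
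Equality holds at $x=0$.
\end{proof}

\section{Error analysis of Algorithm V}

\begin{theorem}\label{main}
Let $N\ge2$ and $x\in[-1,1]$. Let $\tilde T_N(x)$ be computed by Algorithm V in
the model (\ref{model}) with $\eps\le2^{-20}$. Then
\begin{equation}\label{back}
\tilde T_N(x)=(1+\delta)\,T_N((1+\Delta)x),\quad
|\delta|\le13\,\eps,\quad|\Delta|\le225\,(1-x^2)\,\eps,
\end{equation}
where $(1+\Delta)x\in[-1,1]$. In particular, Algorithm V is backward stable with
$L=225$. Moreover,
\begin{equation}\label{forw}
|\tilde T_N(x)-T_N(x)|\le\eps\left(13\,|T_N(x)|+225\,N|x|\sqrt{1-x^2}\right).
\end{equation}
\end{theorem}

The proof occupies this section. From now on the variables of Algorithm V stand
for their \emph{computed} values.

Choose $\theta=\pm\arccos x$ so that
\[
\theta=\ell\pi/2+\varphi,\qquad \ell\in\mathbb Z,\quad 0\le\varphi\le\pi/4,
\]
and put $y=\sin\theta$ and $\psi_j=2^{j+1}\varphi$. We say that a complex number
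$z\ne0$ has \emph{$n$-angle} $\alpha\ge0$ if $z=i^{\ell n}|z|e^{i\alpha}$.
Angles are not reduced modulo $2\pi$. The exact power $e^{in\theta}$ has
$n$-angle $n\varphi$. We will show that the computed powers have small
\emph{relative} errors both in this angle and in the modulus.

\subsection{Error analysis of Step 1}
We have $P=x^2\rel1$, $Q=y^2\rel3$ and $D=4PQ\rel1$. Let $\omega=\pm\sqrt D$ have
the sign of $xy$. Then
\begin{equation}\label{omega}
D=\rel5\sin^2\psi_0,\qquad\omega=2xy\rel{2.5}.
\end{equation}
Define, by exact operations on the computed values,
\[
z_j=c_j+i\,2^j\omega f_j,\qquad\sigma_j=d_j+f_j^2 .
\]
There is a number $v=x\rel{0.5}+iy\rel{1.5}$ with $(\re v)^2=P$ and $(\im v)^2=Q$.
It satisfies $z_0=\rel1\re(v^2)+i\rel{0.5}\im(v^2)$. Two applications of
Lemma \ref{scale} show that $z_0$ has a $2$-angle $\alpha_0$ with
\begin{equation}\label{start}
\alpha_0=\psi_0\rel{3.5},\qquad\text{and}\qquad|z_0|=\rel4 .
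\end{equation}

\subsection{Error analysis of Step 2}
Both normalizations change $f_j$, so each disturbs the other. We first show that
these disturbances stay bounded.

\begin{lemma}\label{inv}
For $0\le j\le J$ we have $d_j\ge0$, $|z_j|=\rel6$ and $\sigma_j=\rel{50}$.
\end{lemma}

\begin{proof}
The claim holds for $j=0$. Assume it for some $j<J$, and drop this index from
$c,f,d,z,\sigma$. The computed sum $d+f^2$ is $\sigma\rel2$, so
Lemma \ref{calc}(ii) gives $k=\sigma^{-1/2}\rel{2.1}$. Consequently
\begin{equation}\label{gp}
\begin{gathered}
g=\sigma^{-1/2}f\rel{3.1},\qquad G=\frac{f^2}{\sigma}\rel{7.2},\qquad
q=c^2\rel1,\\
p=4^jDg^2\rel2=4^jD\frac{f^2}{\sigma}\rel{8.2}.
\end{gathered}
\end{equation}
Let $\zeta_j=\pm\sqrt q\pm i\sqrt p$, with the signs of $\re z$ and $\im z$.
Since $\sigma^{-1/2}=\rel{25}$,
\begin{equation}\label{zeta}
\zeta_j=c\rel{0.5}+i\,2^j\omega g\rel1=\rel{0.5}\re z+i\rel{29.1}\im z .
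\end{equation}
Thus $\rho=p+q=|\zeta_j|^2=\rel{70.2}$, and Lemma \ref{calc}(ii) gives
$r=\rho^{-1}\rel{2.1}$. From $c_{j+1}=r(q-p)\rel2$, $f_{j+1}=rcg\rel2$ and
(\ref{zeta}) we obtain
\begin{equation}\label{znew}
z_{j+1}=r\left(\rel2\re(\zeta_j^2)+i\rel{3.5}\im(\zeta_j^2)\right).
\end{equation}
Hence $|z_{j+1}|=r\rho\rel{3.5}=\rel{5.6}$.

Put $s=p/\rho\in[0,1]$ and $\mu=1-s+s\sigma$. By (\ref{gp}),
$|z|^2=q\rel1+\sigma p\rel{8.2}=\rho\mu\rel{8.2}$. As $|z|^2=\rel{12}$, we get
\begin{equation}\label{rho}
\rho^{-1}=\mu\rel{20.2}.
\end{equation}
Now (\ref{gp}) and (\ref{rho}) yield
\begin{align}
d_{j+1}&=k^2d\rel3+rpG\rel3=\frac{d+sf^2}{\sigma}\rel{12.3}\ge0,\label{dnew}\\
f_{j+1}^2&=r^2c^2g^2\rel4=\frac{(1-s)f^2}{\rho\,\sigma}\rel{15.4}
=\frac{(1-s)\mu f^2}{\sigma}\rel{35.6}.\label{fnew}
\end{align}
Since $s+(1-s)\mu=1+s(1-s)(\sigma-1)$, adding these two relations gives
\[
\sigma_{j+1}=(1-w+w\sigma)\rel{35.6},\qquad
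w=s(1-s)\frac{f^2}{\sigma}\in[0,\tfrac14].
\]
By Lemma \ref{calc}(i), $1-w+w\sigma=\rel{12.7}$. Therefore
$\sigma_{j+1}=\rel{48.3}$.
\end{proof}

\begin{lemma}\label{angle}
For $0\le j\le J$ the number $z_j$ has a $2^{j+1}$-angle
$\alpha_j=\psi_j\rel{119}$.
\end{lemma}

\begin{proof}
By (\ref{start}) we may assume that $J\ge1$. Starting from $\alpha_0$, apply
Lemma \ref{scale} to (\ref{zeta}) and (\ref{znew}) in turn. This defines
$2^{j+1}$-angles $\gamma_j$ of $\zeta_j$ and $\alpha_j$ of $z_j$ such that
\begin{equation}\label{mult}
\gamma_j=\alpha_j\rel{29.6},\qquad\alpha_{j+1}=2\gamma_j\rel{5.5},
\end{equation}
\begin{equation}\label{add}
|\gamma_{j+1}-2\gamma_j|\le\tfrac12(29.6+5.5)u\le18u .
\end{equation}
If $\varphi=0$, all these angles vanish. Let $\varphi>0$. By (\ref{mult}) it
suffices to prove that $\gamma_j=\psi_j\rel{113}$ for $j<J$. Note that
$\gamma_0=\psi_0\rel{33.1}$.

\medskip
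\noindent{\it Small angles.} Consider the indices $j<J$ with $\psi_j\le\frac12$.
Put $S_j=\sin^2\psi_j<0.23$ and $\tau_j=4^jS_0/S_j-1$. Since
$S_{j+1}=4S_j(1-S_j)$,
\begin{equation}\label{tau}
\tau_0=0,\qquad\tau_{j+1}=\frac{\tau_j+S_j}{1-S_j}.
\end{equation}
For these indices $0\le\tau_j\le S_j/2$. Indeed, if this holds for $j$ and
$\psi_{j+1}\le\frac12$, then $S_j\le\frac1{16}$ and
$\tau_{j+1}/S_{j+1}\le\frac38(1-S_j)^{-2}<\frac12$. In particular,
\begin{equation}\label{weights}
\frac{\tau_j}{1+\tau_j}\le\frac19,\qquad\frac{\tau_j}{\tau_j+S_j}\le\frac13 .
\end{equation}
We prove by induction that
\begin{equation}\label{ind}
f_j\ne0,\qquad t_j:=d_j/f_j^2=\tau_j\rel{180},\qquad\gamma_j=\psi_j\rel{40}.
\end{equation}
All three claims hold for $j=0$. Suppose that the first two hold for $j$, and the
third for all smaller indices. Let $s$ and $\mu$ be as in the proof of
Lemma \ref{inv}; thus $s=\sin^2\gamma_j$. As $f_j^2/\sigma_j=1/(1+t_j)$, relations
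(\ref{omega}), (\ref{gp}) and (\ref{rho}) give
\[
s=S_j\,\frac{1+\tau_j}{1+t_j}\,\mu\,\rel{33.4}.
\]
The fraction is $\rel{20.2}$ by (\ref{weights}) and Lemma \ref{calc}(i). The
crude estimate $\mu=\rel{50}$ gives $s=S_j\rel{104}<\frac14$. With this
information Lemma \ref{calc}(i) gives $\mu=\rel{12.7}$, and hence
\begin{equation}\label{sS}
s=S_j\rel{67}.
\end{equation}
By (\ref{mult}) and the induction hypothesis, $\gamma_j=\psi_j\rel{76}$, so
$\gamma_j\in(0,0.51)$. In this interval
$d\ln\sin\gamma/d\ln\gamma=\gamma\cot\gamma\ge\cos\gamma>0.86$. Thus (\ref{sS})
implies $|\ln(\gamma_j/\psi_j)|\le33.5u/0.86<40u$, which is the third claim
for $j$.

Suppose also that $\psi_{j+1}\le\frac12$. By (\ref{dnew}) and (\ref{fnew}),
$f_{j+1}\neq0$ and
\[
t_{j+1}=\frac{t_j+s}{(1-s)\mu}\rel{47.9}.
\]
Since $1.01(\frac13\cdot180+\frac23\cdot67)<106$, we get
$t_j+s=(\tau_j+S_j)\rel{106}$ from (\ref{weights}), (\ref{sS}) and
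Lemma \ref{calc}(i). Since $S_j/(1-S_j)\le\frac1{15}$, we get
$1-s=(1-S_j)\rel5$ from (\ref{sS}). By (\ref{tau}),
\[
t_{j+1}=\tau_{j+1}\rel{106+5+12.7+47.9}=\tau_{j+1}\rel{180}.
\]
This proves (\ref{ind}).

\medskip
\noindent{\it Large angles.} Let $j_0$ be the last index $j<J$ with
$\psi_j\le\frac12$, or $j_0=0$ if there is none. In both cases
$\gamma_{j_0}=\psi_{j_0}\rel{40}$. If $j_0<j<J$, then $\psi_{j_0+1}>\frac12$, and
(\ref{add}) gives
\[
\left|\frac{\gamma_j}{\psi_j}-\frac{\gamma_{j_0}}{\psi_{j_0}}\right|
\le\sum_{n>j_0}\frac{18u}{\psi_n}=\frac{36u}{\psi_{j_0+1}}<72u .
\]
Hence $|\gamma_j/\psi_j-1|\le112.1u$, and so $\gamma_j=\psi_j\rel{113}$.
\end{proof}

\subsection{Error analysis of Step 3}

\begin{lemma}\label{prod}
Let $m=\lfloor N/2\rfloor$. After Step 3 the number $W=A+i\omega B$ has modulus
$\rel4$ and a $2m$-angle equal to $2m\varphi\rel{140}$.
\end{lemma}

\begin{proof}
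Let $n<2^j$ be the number formed by the digits $m_0,\ldots,m_{j-1}$. Assume that
the current $W$ has modulus $\rel4$ and $2n$-angle $\beta=2n\varphi\rel{140}$.
This is true at the start, when $n=0$ and $W=1$. Let $m_j=1$, and write
$\alpha=\alpha_j$ and $V=X+i\omega Y$. We have
\[
X=Ac_j\rel2-DBb\rel3,\qquad Y=Ab\rel2+Bc_j\rel2 .
\]
Therefore $V-Wz_j=|Wz_j|(\xi_1+i\xi_2)$, where, with $\lambda=e^{3u}-1\le3.01u$,
\begin{align*}
|\xi_1|&\le\lambda\bigl(|\cos\alpha\cos\beta|+|\sin\alpha\sin\beta|\bigr)
\le\lambda,\\
|\xi_2|&\le\lambda\bigl(|\sin\alpha\cos\beta|+|\cos\alpha\sin\beta|\bigr)
\le\lambda\min(1,\alpha+\beta).
\end{align*}
Thus $V=Wz_j(1+\xi)$ with $\xi=\pm(\xi_1+i\xi_2)e^{-i(\alpha+\beta)}$. Here
$|\xi|\le4.3u$ and $|\im\xi|\le2\lambda(\alpha+\beta)$, so
\[
|\arg(1+\xi)|\le\frac{|\im\xi|}{1-|\xi|}\le6.03\,u\,(\alpha+\beta).
\]
It follows that $V$ has modulus $\rel{15}$ and $2(n+2^j)$-angle
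$(\alpha+\beta)\rel{6.1}$.

The computed value of $X^2+DY^2$ is $|V|^2\rel3$, so $h=|V|^{-1}\rel{2.6}$ by
Lemma \ref{calc}(ii). By Lemma \ref{scale}, the new number
$W=h(X\rel1+i\omega Y\rel1)$ has modulus $\rel{3.6}$ and angle
$(\alpha+\beta)\rel{8.1}$. Finally, $n<2^j$, so Lemmas \ref{angle} and
\ref{calc}(i) give
\[
\alpha+\beta=2\varphi\bigl(2^j\rel{119}+n\rel{140}\bigr)
=2(n+2^j)\varphi\rel{131}.
\]
As $131+8.1<140$, the assumption is preserved.
\end{proof}

\subsection{Proof of Theorem \ref{main}}
For even $N$ the result is $\re W$. For odd $N$ it is
$x(A-2QB\rel1)\rel2$. By (\ref{omega}),
$2xQ\rel1=2xy^2\rel4=\omega y\rel{6.5}$, so in this case
\[
\tilde T_N(x)=\rel2\re(Wv'),\qquad v'=x+iy\rel{6.5}.
\]
By Lemma \ref{scale}, $v'$ has modulus $\rel{6.5}$ and $1$-angle
$\varphi\rel{6.5}$. For both parities Lemma \ref{prod} now gives
\begin{equation}\label{final}
\tilde T_N(x)=(1+\delta)\cos N\tilde\theta,\qquad
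\tilde\theta=\ell\pi/2+\tilde\varphi,\qquad\tilde\varphi=\varphi\rel{140},
\end{equation}
where $1+\delta=\rel{12.5}$. Hence $|\delta|\le13\eps$ and
$\tilde T_N(x)=(1+\delta)T_N(\tilde x)$ with $\tilde x=\cos\tilde\theta$.

If $\varphi=0$, then $\tilde x=x$ and we take $\Delta=0$. Otherwise
$\varphi,\tilde\varphi\in(0,0.786)$, so $x$ and $\tilde x$ are nonzero and have
the same sign. In this interval
$d\ln\tan\varphi/d\ln\varphi=2\varphi/\sin2\varphi<1.58$. Since $\tan^2\theta$ is
$\tan^2\varphi$ or its reciprocal, according to the parity of $\ell$, we get
$\tan^2\tilde\theta=\rel{443}\tan^2\theta$. By Lemma \ref{calc}(i),
\[
\frac{x^2}{\tilde x^2}=x^2(1+\tan^2\tilde\theta)=x^2+y^2\rel{443}=\rel{448\,y^2}.
\]
Thus $1+\Delta=\tilde x/x=\rel{224(1-x^2)}$, which proves (\ref{back}).

From (\ref{final}) we also have
\begin{align*}
|\tilde T_N(x)-T_N(x)|&\le|\delta|\,|T_N(x)|+(1+|\delta|)N|\tilde\varphi-\varphi|\\
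&\le\eps\bigl(13\,|T_N(x)|+141\,N\varphi\bigr).
\end{align*}
The inequality $\varphi\le\frac\pi4\sin2\varphi=\frac\pi2|x|\sqrt{1-x^2}$ now
gives (\ref{forw}). \qed

\section{Comparison of the algorithms}
Table 1 lists the stability constants. Its entries come from the theorems above,
not from experiments, and no attempt was made to minimize the number $225$.

\begin{center}
{\footnotesize Table 1: Stability constants in $[-1,1]$ in the model (\ref{model}).}

\medskip\nopagebreak
\begin{tabular}{|c|c|c|c|}
\hline
$N$ & Algorithm I & Algorithm II & Algorithm V\\
 & (leading term of $L^*$) & (exact $L^*$) & (upper bound)\\
\hline $32$ & $311$ & $511$ & $225$\\
\hline $128$ & $4980$ & $8191$ & $225$\\
\hline $1024$ & $318729$ & $524287$ & $225$\\
\hline
\end{tabular}
\end{center}

The forward bound (\ref{forw}) is $\OO(N\eps)$ throughout $[-1,1]$. It is
$\OO(\eps)$ when $1-|x|=\OO(N^{-2})$ or $|x|=\OO(N^{-1})$. These regions contain
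the points which gave the lower bounds in Theorems \ref{thI} and \ref{thII}.

\medskip
\noindent{\it Cost.} Steps 1--4 use at most $6$, $18J$, $14(J+1)$ and $3$ rounded
operations, and altogether at most $4(J+1)$ exact scalings. As
$J+1=\lfloor\log_2N\rfloor$, the total is at most $36\log_2N$. The pair $(A,B)$
for $m$ arises from the pair for $m-2^J$ by one pass of Step 3. Hence the whole
sequence $T_2(x),\ldots,T_N(x)$ can be computed in $\OO(N)$ operations, as by
Algorithm I, with Theorem \ref{main} valid for every term.

\medskip
\noindent{\it Optimality.} Consider any fixed sequence of operations $+,-,\times$
which is backward stable in $[-1,1]$ in the model (\ref{model}). In exact
arithmetic it returns $T_N$. Each operation at most doubles the largest degree
obtained so far, so there are at least $\log_2N$ operations. At a zero of $T_N'$
we have $C_N=|T_N|=1$, and the rounding of the result alone contributes $1$ to
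$E_N$. So $L^*\ge1$. Algorithm V attains both lower bounds up to absolute factors.

\medskip
\noindent{\it The role of $k$.} Suppose that $k$ is replaced by $1$ in Step 2, and
let $N=2^{J+1}+1$ with $J\ge1$. Take $\eta=\eps$ in the last multiplication
forming each $f_{j+1}$, and $\eta=0$ elsewhere. As $x\to0$,
\[
\frac{\tilde T_N(x)}{x}\to1+(N-1)(1+\eps)^J,\qquad
\frac{T_N(x)}{x}\to N,\qquad\frac{C_N(x)}{|x|}\to2N .
\]
Therefore $L^*\ge J(N-1)/(2N)$, which grows like $\log N$. Normalization of the
modulus alone would thus not give a constant independent of the degree.

\end{document}
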